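# The Price of Multi-Step Mixing for Learning in Noisy POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in partially observable Markov decision processes (POMDPs) with $S$ states, observation probabilities at least $\beta$, and $n$-step transition probabilities at least $\sigma/S$. Jordan and Kamgarpour analyze finite-window learning for $n=1$ and remark that any $n$ would do. We show that this relaxation has a doubly exponential price, and we compute it. At a fixed small accuracy, with at least as many actions as observations, the minimax number of samples satisfies
$$\log\log T^\star_n=nD+\sqrt{nW}\,\Phi^{-1}(1-\sigma)+\mathcal O(\log n).$$
Here $D$ is the zero-rate sphere-packing exponent of the observation noise and $W$ is the associated variance. With restarts, the superstate method attains the leading term. The doubly exponential growth persists even if the hidden state mixes in $n$ steps under every feedback policy.

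## I. Introduction

Finite-window methods replace a POMDP by a *superstate MDP* whose states are the most recent actions and observations [1]–[3]. Jordan and Kamgarpour [1] estimate this MDP by counting. When transition probabilities are at least $\sigma/S$ and observation probabilities are at least $\beta$, they state a sample bound of order $(\epsilon(1-\gamma)^2)^{-2-\eta}$, with $\eta\approx 2\log(A/\beta)/(\sigma\beta)$. The exponent is thus linear in the mixing-time bound $1/\sigma$.

Few systems can move between any two states in one step. A footnote in [1] addresses this by saying that positivity of the $n$-step transition probabilities is enough. One might hope for an exponent linear in $n$. This is what happens in off-policy evaluation of memoryless policies, where Hu and Wager [4] found the minimax exponent to be linear in the mixing time.

The earlier work we know of does not decide the question. Combination locks give lower bounds for general POMDPs [5] and for revealing ones [6], but impose no mixing. For primitive chains with positive observation kernels, the filter forgets exponentially fast [7]. The standard quantitative estimates pass through $\beta^n$ times the smallest $n$-step transition probability; see, for example, [8]. In the other direction, Blackwell [9] gave a rapidly mixing chain whose filter never forgets, using noiseless observations. Rebeschini and van Handel [10] showed that this effect survives noise in infinite dimension. We use Blackwell's idea in our last construction.

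**Contributions.**

1. We determine the logarithm of the minimax sample complexity up to a factor polynomial in $n$ (Theorem 1). The lower bound covers all adaptive learners. The upper bound depends on neither $S$ nor the discount factor.
2. We extend the superstate guarantee to $n$-step positivity (Theorem 2). Its exponent is $e^{nD+\mathcal O(\sqrt n)}$, and no learner improves the constant $D$ (Corollary 1).
3. We prove a doubly exponential lower bound with two actions and two noisy observations, when positivity holds even for policies that see the hidden state (Theorem 3).

## II. Preliminaries

**Notation.** We write $[a,b]$ for an integer interval when it indexes a finite set, and $[n]=[1,n]$. Logarithms are natural, and $\Phi$ is the standard normal distribution function. The letter $C$ denotes absolute constants.

### A. Problem Formulation

A POMDP has $S<\infty$ states, actions $[0,A-1]$, observations $[0,O-1]$, and rewards $0\le r(o,a)\le 1$. It starts from $s_1\sim\mu$. At time $t$, the agent sees $o_t\sim\mathbb O(\cdot\mid s_t)$, plays $a_t$, and collects $r_t=r(o_t,a_t)$. Then $s_{t+1}\sim\mathbb P(\cdot\mid s_t,a_t)$.

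A policy maps histories to actions. For a discount factor $\gamma$, let $H=1/(1-\gamma)$, and let $G$ be an independent time with $P(G=t)=(1-\gamma)\gamma^{t-1}$. We use the normalized value
$$v(\pi)=\mathbb E_\pi[r_G]=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}r_t .$$
A policy is *$\epsilon$-optimal* if $v(\pi)\ge v^\star-\epsilon$, where $v^\star=\max_\pi v(\pi)$.

A *learner* interacts for $T$ steps, choosing actions adaptively, and outputs a policy. After any step it may *restart* the state from $\mu$. Our lower bounds therefore also cover the single-trajectory setting of [1]. Our upper bounds use restarts, since one trajectory contains only one draw from $\mu$.

### B. The Noise Channel

For $0<\beta<1/O$, put $\tau=1-O\beta$ and consider the channel $\Gamma(o\mid u)=\beta+\tau\mathbf 1\{o=u\}$ on $O$ symbols. Define
$$\Lambda=\log\frac{\beta+\tau}{\beta},\qquad D=\log\frac1{O\beta}-\frac{\Lambda}{O},\qquad W=\frac{(O-1)\Lambda^2}{O^2}.$$
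Then $D>0$ and $W$ are the mean and variance of $-\log(O\,\Gamma(o\mid u))$ for uniform $o$. In coding theory, $D$ is the sphere-packing exponent of $\Gamma$ at rate zero [11].

For $0<x<1$, let $k(x)$ be the least integer $k$ with $P(\mathrm{Bin}(n,1/O)\le k)\ge x$, and set
$$\lambda(x)=(O\beta)^n e^{\Lambda k(x)}.$$
As in second-order hypothesis testing [12], the Berry–Esseen theorem gives
$$\log(1/\lambda(x))=nD+\sqrt{nW}\,\Phi^{-1}(1-x)+\mathcal O(1),\tag{1}$$
uniformly for $x$ in compact subsets of $(0,1)$.

## III. Learning under Multi-Step Positivity

### A. Approach and Challenges

Mixing describes the hidden state when observations are ignored. An agent that uses them can preserve information for far longer than $n$ steps. Two issues arise.

1. **Lifetime.** How long can a combination lock survive? The answer is about $1/\lambda(\sigma)$ steps. This is the waiting time until $n$ consecutive observations look independent of the symbols that produced them.
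2. **Leakage.** Positivity sometimes places the chain in the middle of the lock, which could let a learner discover the keys one at a time from the end. We arrange for these visits to carry no information.

### B. Assumptions & Guarantees

**Assumption 1.** For all states $s,s'$ and every fixed sequence of $n$ actions, $P(s_{n+1}=s'\mid s_1=s)\ge\sigma/S$.

**Assumption 1⁺.** The same bound holds when each action may depend on all states and observations so far.

**Assumption 2.** $\mathbb O(o\mid s)\ge\beta$ for all $s,o$.

Let $T_n^\star$ be the least $T$ with the following property. For each $\gamma$, some $T$-step learner returns an $\epsilon$-optimal policy with probability at least $2/3$ on every POMDP satisfying Assumptions 1 and 2. Asymptotics refer to $n\to\infty$ with $A,O,\beta,\sigma$ fixed.

**Theorem 1.** *Let $A\ge O\ge2$ and $0<\sigma<1$, and fix $0<\epsilon\le\tau/12$. Then*
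$$\log\log T_n^\star=nD+\sqrt{nW}\,\Phi^{-1}(1-\sigma)+\mathcal O(\log n).$$
*The lower bound holds on a family with $S,H\le e^{\mathcal O(n)}$ in which only $\mathbb P$ is unknown.*

By the *superstate method* we mean the following version of Algorithm 1 of [1]. Collect episodes of length $m+1$ with uniform actions. Estimate the next-observation law for each window of at most $m$ observations and each action, by counting episode prefixes. Solve the resulting sliding-window MDP.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $0<\epsilon,\delta<1$, and put $\kappa=\sigma\lambda(\sigma/4)/2$. With*
$$m=n+n\left\lceil\frac2\kappa\log\frac{24H}{\sigma\beta^n\epsilon}\right\rceil,$$
*the superstate method returns an $\epsilon$-optimal $m$-window policy with probability at least $1-\delta$, using at most $(A/\beta)^{Cm}\log(2/\delta)$ steps.*

**Theorem 3.** *Let $A=O=2$ and $\sigma=10^{-3}$, and fix $0<\epsilon\le\tau/12$. Put $R=\log\frac{2}{1+e^{-D}}>0$. There is a family satisfying Assumptions 1⁺ and 2, with $S,H\le e^{\mathcal O(n)}$, on which returning an $\epsilon$-optimal policy with probability $2/3$ requires*
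$$\log\log T\ge nR/126-\mathcal O(1).$$

**Remarks.**

1. At the noise level of the experiment in [1], namely $O=2$ and $\beta=0.025$, we have $e^D\approx3.2$, whereas $1/\beta=40$.
2. Since $R\ge D/3$ for $D\le1$, Theorems 1 and 3 determine $\log\log T$ under Assumption 1⁺ up to an absolute factor in that range.
3. We do not use the one-step belief contraction in Proposition 1 of [1], which can fail. Take a binary symmetric chain with uniform $\mu$, flip probability $0.01$, and sensor error $0.1$. The beliefs after observations $(1)$ and $(1,1)$ are at distance about $0.087$. A further observation $0$ increases this to about $0.35$.

The next statement shows how far guarantees in the form of Corollary 1 of [1] can be improved.

**Corollary 1.** *Let $A\ge O\ge2$ and $0<\sigma<1$. Let $\eta_n^\star$ be the infimum of the $\eta$ for which $(2SH/\epsilon)^\eta$ steps suffice for all $S$, $\gamma$ and $\epsilon<1$ under Assumptions 1 and 2. Then $\log\eta_n^\star=nD+\mathcal O(\sqrt n)$.*

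*Proof.* Theorem 2 gives $\eta_n^\star=\mathcal O(n^2/\kappa)$, and (1) applies. For the converse, $\log(2SH/\epsilon)=\mathcal O(n)$ on the hard family of Theorem 1. ∎

## IV. Proof of Theorem 1

Throughout the proofs of Theorems 1 and 3, $n$ is sufficiently large.

### A. Two Reductions

*Adding jumps at rate $\zeta$* means replacing each transition, independently with probability $\zeta$, by a move to a uniformly random state.

**Lemma 1.** *Consider a POMDP with $S_0$ states and a nonempty set $\mathcal R$ of states. Suppose that, from every state and under every fixed action sequence, each element of $\mathcal R$ is occupied after $n$ steps with probability at least $\sigma_0/|\mathcal R|$. Add jumps at rate $\zeta$. The result has the same observable behavior as a POMDP with at most $S_0\lceil S_0/\zeta\rceil$ states that satisfies Assumption 1 with $\sigma=(1-n\zeta)\sigma_0$. The analogous statement holds for state-dependent actions and Assumption 1⁺.*

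*Proof.* Replace each state of $\mathcal R$ by $K=\lceil S_0/\zeta\rceil$ identical copies, chosen uniformly at every visit. Then $S\ge K|\mathcal R|$. Paths without jumps give each copy probability at least $(1-\zeta)^n\sigma_0/(K|\mathcal R|)\ge\sigma/S$. A jump at the last step gives every other state probability at least $\zeta/S_0\ge1/S$. ∎

A *transcript* records the history, the restarts, and a specified part of the hidden variables. It is used only in the analysis.

**Lemma 2.** *Let $(\mathcal P_c)$ be a finite family of POMDPs, $\mathcal P_0$ another POMDP, and $\theta_c$ stopping times of a transcript. Suppose that $v_c^\star\ge v_0^\star+2\epsilon$ for all $c$. Suppose also that, for every strategy with restarts:*

*(i) the transcript up to and including action $a_{\theta_c}$ has the same law in $\mathcal P_c$ and $\mathcal P_0$;*

*(ii) for all $t$, the average over $c$ of $P_0(\theta_c\le t)$ is at most $qt$.*

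*Then a learner that succeeds with probability $2/3$ on every $\mathcal P_c$ has $T\ge 2/(3q)-H/\epsilon$.*

*Proof.* By (i), every policy satisfies $v_c(\pi)\le v_0^\star+P_0^\pi(\theta_c\le G)$. If $\pi$ is $\epsilon$-optimal for $\mathcal P_c$, the last probability is at least $\epsilon$. By (ii) and Markov's inequality, this holds for at most a fraction $qH/\epsilon$ of the indices $c$. Applying (i) and (ii) to the learner as well bounds its average success probability by $qT+qH/\epsilon$. ∎

### B. Lower Bound

The chain below stays alive as long as the agent echoes its observations. A fixed action sequence cannot do this.

**Construction.** Put
$$k=k(\sigma+1/n),\quad \lambda=\lambda(\sigma+1/n),\quad N=\lfloor1/(n^2\lambda)\rfloor,\quad H=nN.$$
The secret is $c\in[0,O-1]^N$. There is an absorbing dead state, and there are live states $(j,z,u,w)$. These consist of a clock $j\in[H+1]$, a tag $z\in[0,n-1]$, a symbol $u\in[0,O-1]$, and a record $w\in\{0,1\}^{n-1}$. The dead state has symbol $0$.

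Observations follow $\Gamma(\cdot\mid u)$, and $r(o,a)=\mathbf 1\{o\ne0\}$. Initially $j=1$, $z=0$, $u$ is uniform, and $w$ is all ones. In a live state, action $a$ has the following effects, in order.

1. Append $\mathbf 1\{a=u\}$ to $w$ and drop its oldest entry. Die if $w$ now has at most $k$ ones.
2. If $j=in$ with $i\in[N]$, this is a *key step*. Redraw $z$ uniformly unless $a=c_i$.
3. Die if $j=H$ and $z\ne0$.
4. If still alive, set $j\leftarrow\min(j+1,H+1)$ and draw a fresh uniform $u$.

Adding jumps at rate $1/(nH)$ gives $\mathcal P_c$. The model $\mathcal P_0$ is the same, except that it redraws $z$ at every key step.

**Positivity.** Omit jumps and fix the actions. If the chain survives to time $n$, the record tested then consists of the match indicators at times $2,\dots,n$. These indicators are independent Bernoulli$(1/O)$ variables, and
$$P(\mathrm{Bin}(n-1,1/O)\le k)\ge\sigma+1/n.$$
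So, from any state, the chain is dead at time $n+1$ with probability at least $\sigma+1/n$. Lemma 1, with $\mathcal R$ the dead state, gives Assumption 1 and $S\le e^{\mathcal O(n)}$.

**Value gap.** Live symbols are uniform, so
$$v(\pi)=1-\beta-\tau+\tau(1-1/O)\,P_\pi(\text{alive at time }G).$$
In $\mathcal P_c$, play $c_i$ at the key steps and $a_t=o_t$ otherwise. The events $\{o_t=u_t\}$ are independent with probability $\beta+\tau$, and a record includes at most one key step. By exponential Markov with parameter $\Lambda$, each record test fails with probability at most
$$P(\mathrm{Bin}(n-2,\beta+\tau)\le k)\le e^{\Lambda k}(O\beta)^{n-2}=\lambda/(O\beta)^2 .$$
Since $H\lambda\le1/n$, death or a jump before $G$ has probability $\mathcal O(1/n)$.

In $\mathcal P_0$, being alive at $G$ requires $G\le H$, a jump, or $z=0$ in rule 3. Under any policy this has probability at most $1-1/e+o(1)$. Hence $v_c^\star-v_0^\star\ge\tau/(2e)-o(1)\ge2\epsilon$.

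**Indistinguishability.** Let the transcript contain everything except $z$, including the jump times. Let $\theta_c$ be the first time that a jump-free run from $\mu$ completes all $N$ keys correctly.

The tag affects the transcript only in rule 3. At any such test before $\theta_c$, a wrong key or a jump has redrawn the tag since the last start or test. The tag is therefore uniform given the transcript, in both models. This proves (i).

Under $\mathcal P_0$ the transcript does not depend on $c$, and each completed attempt matches at most one secret. Thus (ii) holds with $q=O^{-N}$. Lemma 2 gives $\log\log T\ge\log N-\mathcal O(1)$, and (1) finishes the lower bound. ∎

### C. Regeneration and Counting

Fix a policy. Let $P_s$ be the law of $Z=(o_1,\dots,o_n,s_{n+1})$ given $s_1=s$, and let $U$ be the uniform law on such tuples.

**Lemma 3.** *Under Assumptions 1 and 2, for $0<x<\sigma$ there is a nonnegative measure $R_s$ of mass at least $(\sigma-x)\lambda(x)$ such that*
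$$R_s\le P_s\quad\text{and}\quad R_s\le\sigma\lambda(x)\,U .$$

*Proof.* Generate $o_t$ by first drawing a symbol $u_t$ with probability $(\mathbb O(u_t\mid s_t)-\beta)/\tau$ and then applying $\Gamma$. Let $Q_s$ be the law obtained when the observations are instead independent uniform noise.

Under $Q_s$, conditioning on the observations fixes the actions and leaves the transition rules unchanged. Hence $Q_s(Z=z)\ge\sigma U(z)$. Also, the count $X=\sum_{t\le n}\mathbf 1\{o_t=u_t\}$ is $\mathrm{Bin}(n,1/O)$ under $Q_s$. The true path law has density $(O\beta)^ne^{\Lambda X}$ with respect to $Q_s$. Therefore
$$P_s(z)\ge\lambda(x)\big[\sigma U(z)-Q_s(Z=z,\ X<k(x))\big]_+ .$$
Take the right side as $R_s(z)$ and use $Q_s(X<k(x))<x$. ∎

**Lemma 4.** *Let Assumption 2 hold and $0<\xi<1$. Run $(A/\beta)^{Cm}\xi^{-2}\log(2/\delta)$ episodes of length $m+1$ from a common initial law, with uniform actions. With probability at least $1-\delta$, they reveal $r$. They also estimate the next-observation law within $\xi$ in $\ell_1$, for every history of at most $m$ observations and every action.*

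*Proof.* There are at most $2(AO)^m$ history-action pairs, and each is a prefix with probability at least $(\beta/A)^m$. It suffices to estimate the probability of each pair followed by each observation within $\xi(\beta/A)^m/(2O)$. Apply Hoeffding's inequality and a union bound, noting that $O\le1/\beta$. ∎

With $\xi=\epsilon/m$, backward induction in the estimated model optimizes any weighted average of the first $m$ rewards within $2\epsilon$.

### D. Upper Bound

We obtain accuracy $C\epsilon$, which suffices after rescaling $\epsilon$. Put
$$\rho=\frac{\sigma}{n}\lambda\Big(\sigma-\frac\sigma n\Big),\quad d=\Big\lceil\frac{\log(2/\epsilon)}\rho\Big\rceil,\quad B=(d+1)n,\quad M=\Big\lceil\frac{4nB}{\sigma\epsilon^3}\Big\rceil .$$
By (1), it is enough to show $\log T=\mathcal O(M)$.

If $H\le M/\epsilon$, apply Lemma 4 with $m=\lceil H\log(1/\epsilon)\rceil$. Assume from now on that $H>M/\epsilon$. Let $g=v^\star-3\epsilon$. We may assume $g\ge0$, since otherwise every policy is $3\epsilon$-optimal. Set $x_t=r_t-g$, so that $|x_t|\le1$.

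**Claim.** *Some $M$-step policy has expected average reward at least $g-\epsilon$ from every initial state.*

*Proof of Claim.* Call a run *safe* if its first $M$ partial sums of $x_t$ are all at least $-B$. Let $F$ be the largest probability of a safe run, over all policies, from a uniformly random state. We first bound $F$ from below.

Run an optimal policy, so that $\mathbb E[x_G]=3\epsilon$. Call a time $t$ *good* if $x_t+\dots+x_{t+j-1}\ge0$ for all $j\in[M]$. We use the covering argument behind Pliss's lemma [13]. Partition time from left to right. A good time forms a singleton, and any other time starts an interval $I$ of at most $M$ terms with negative sum. With $\omega_t=P(G=t)$,
$$\sum_{t\in I}\omega_tx_t\le\sum_{t\in I}\big(\omega_t-\min_I\omega\big)x_t\le\frac MH\sum_{t\in I}\omega_t .$$
Summing and taking expectations gives $P(G\text{ is good})\ge2\epsilon$.

Next, divide time into blocks of length $n$ and split them in the manner of Nummelin [14]. Apply Lemma 3 with $x=\sigma-\sigma/n$ to the policy followed in a block. Scale $R_s$ down to mass $\rho$, and *mark* the block with probability $R_s(Z)/P_s(Z)$.

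Given the past, a block is marked with probability $\rho$. It is marked and has $Z=z$ with probability at most $n\rho\,U(z)$. Under $U$, the final state is uniform and independent of the block's observations. So the probability that a block is marked and followed by a safe run is at most $n\rho F$.

Fix $t>B$. With probability at least $1-\epsilon/2$, one of the last $d$ blocks completed before $t$ is marked. If $t$ is good, the run following that block is safe. Thus $P(t\text{ is good})\le\epsilon/2+dn\rho F$. Since $P(G\le B)\le\epsilon/2$ and $d\rho\le2/\epsilon$, we obtain
$$F\ge\epsilon^2/(2n).$$

Now perform trials until time $M$. Each trial plays action $0$ for $n$ steps and then runs a policy attaining $F$. It is abandoned when that run's partial sum drops below $-B$. By Assumption 1, given the past, each trial is never abandoned with probability at least $\sigma F$. So the expected number of trials is at most $1/(\sigma F)$. Each trial, including the last, contributes at least $-(B+n+1)\ge-2B$ to $\sum_{t\le M}x_t$. The expected sum is therefore at least $-2B/(\sigma F)\ge-\epsilon M$. ∎

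Let $w=n\lceil\sigma^{-1}\log(1/\epsilon)\rceil\le\epsilon M$, and let $\nu$ be the state law after playing action $0$ for $w$ steps from $\mu$. By Assumption 1, the same actions take any initial law within total variation $\epsilon$ of $\nu$.

The learner applies Lemma 4 to episodes from $\nu$. It finds an $M$-step policy whose expected average reward from $\nu$ is at least $g-3\epsilon$. Its output alternates forever between $w$ steps of action $0$ and this policy.

Every period earns at least $M(g-4\epsilon)$ in expectation. The period has length at most $(1+\epsilon)M$, and the discount weights within it differ by a factor of at least $1-2\epsilon$. Hence the output is $C\epsilon$-optimal, and $\log T=\mathcal O(M)$. ∎

## V. Proof of Theorem 2

The following bound is proved in the appendix. Like the belief contraction of [15], which assumes observability, it holds in expectation.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $\kappa$ as in Theorem 2. Fix a policy and two priors $b,\nu$. Let $b^{(k)},\nu^{(k)}$ be the corresponding laws of $s_{kn+1}$ given $o_1,\dots,o_{kn}$. For $k\ge1$,*
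$$\mathbb E_b\|b^{(k)}-\nu^{(k)}\|_1\le\frac{6}{\sigma\beta^n}(1-\kappa)^{(k-1)/2}.$$

Take $k=m/n$, so that the right side is at most $\epsilon/(4H)$. Condition on the event of Lemma 4 with $\xi=\epsilon/(4H)$.

Fix any policy $\pi$. Let $p_t$ be the true law of $o_{t+1}$ given the history and $a_t$. Let $\hat p_t$ be its estimate from the current window. For $t\le m$, these differ by at most $\xi$. For $t>m$, condition on the history before the window. Apply Proposition 1 with $b$ the resulting state law and $\nu=\mu$. In both cases,
$$\mathbb E_\pi\|p_t-\hat p_t\|_1\le\epsilon/(2H).$$

Let $\hat v$ be the value in the estimated model, started with the true law of $o_1$. Replacing the observation laws one time step at a time gives
$$|v(\pi)-\hat v(\pi)|\le\sum_{t\ge1}\gamma^t\,\mathbb E_\pi\|p_t-\hat p_t\|_1\le\epsilon/2 .$$
The optimal window policy of the estimated MDP maximizes $\hat v$ among all history-dependent policies, whatever the law of $o_1$. It is therefore $\epsilon$-optimal. The sample bound follows from Lemma 4 and $\xi^{-2}\le e^m$. ∎

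## VI. Proof of Theorem 3

Under Assumption 1⁺, the hidden state cannot store progress through a long lock. We store it in the agent's belief instead. The chain repeatedly adds random pads to two registers and announces the pads through an error-correcting code.

### A. Construction

Let $L=\lfloor n/18\rfloor$, and choose a prime $p$ between $\frac12e^{LR/7}$ and $e^{LR/7}$. Put $\mathcal X=\mathbb Z_p^2$ and $H=npL$. The secret is a function $c:\mathbb Z_p\to\{0,1\}$.

Time is divided into rounds. Each round draws a *message* with independent uniform components:

- a length $\ell\in[2L+1,10L]$;
- a flag, *idle* or *active*;
- a question $\chi\in\mathbb Z_p$;
- two pads in $\mathcal X$.

The set $\mathcal G$ of messages has size $16Lp^5$. Here $e^{-D}=2\sqrt{\beta(1-\beta)}$ is the Bhattacharyya coefficient of $\Gamma$. Two independent random words of length $L$ are thus confused with probability at most $((1+e^{-D})/2)^L\le p^{-7}$. By a union bound, some code $\phi:\mathcal G\to\{0,1\}^L$ has average decoding error at most $16L/p^2$.

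The state holds two registers $x,y\in\mathcal X$, the current message $\mathsf g$, and the position $i\in[\ell]$. In active rounds it also holds the first $\min(i-1,L)$ actions of the round. A fixed surjection maps the first $L$ actions to a *command*, which is either *turn* or a *guess* in $\mathcal X$.

For $i\le L$, the symbol is $u=\phi(\mathsf g)_i$. For $i>L$, it is $1$ if the round is active and the command is the guess $x$, and $0$ otherwise. Observations follow $\Gamma(\cdot\mid u)$, and $r(o,a)=o$.

The last action of a round is its *answer*. At the end of an active round, the registers change as follows.

1. After a turn with the correct answer $c(\chi)$, set $x\leftarrow x+y$.
2. After a turn with a wrong answer, redraw $(x,y)$ uniformly.
3. After a guess, redraw $y$ uniformly.

Every round, idle or active, then adds its pads to $(x,y)$. Initially $x=y$ is uniform and a fresh round begins. Adding jumps at rate $1/(nH)$ gives $\mathcal P_c$. The model $\mathcal P_0$ treats every answer as wrong.

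### B. Positivity

Omit jumps. Let $\mathcal R$ be the set of idle states with $i\le L$, so that $|\mathcal R|=p^4L|\mathcal G|/2$. Fix a target in $\mathcal R$ with position $i$.

From any state, the next round begins at a time $t_0\in[2,10L+1]$. The target's round must begin at $t_1=n+2-i$. We have $t_1-t_0\in[7L+1,18L+16]$, so at least $L$ of the $64L^2$ pairs of lengths sum to $t_1-t_0$.

With probability at least $1/(256L)$, two idle rounds fill this interval exactly. Their pads make $(x,y)$ uniform, and actions have no effect in idle rounds. Under any choice of actions, the target is therefore reached with probability at least
$$\frac1{256L\,p^4|\mathcal G|}=\frac1{512|\mathcal R|}.$$
Lemma 1 gives Assumption 1⁺ and $S\le e^{\mathcal O(n)}$.

### C. Value Gap

Consider the baseline process obtained from $\mathcal P_0$ by omitting jumps and emitting symbol $0$ whenever $i>L$. Its value $v_{\rm b}$ does not depend on the policy. At most $1+np$ rounds begin by time $G$ in expectation.

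In the baseline, $x$ is uniform in each round given all messages and actions. So a correct guess by time $G$ has probability at most $(1+np)/p^2$. The baseline and $\mathcal P_0$ agree until a correct guess or a jump. Hence $v_0^\star\le v_{\rm b}+o(1)$.

In $\mathcal P_c$, let the agent decode each message, which also tells it when the next round begins. The probability of a decoding error or a jump by time $G$ is at most $(1+np)16L/p^2+1/n=o(1)$.

Barring these events, the agent maintains a known relation $x=jy+x_0$, initially with $j=1$ and $x_0=0$. Pads change $x_0$ by a known amount, and a correct turn increments $j$. After $p-1$ correct turns, $j\equiv0\pmod p$ and $x$ is known. This takes at most $20pL=o(H)$ steps in expectation. From then on, the agent guesses $x$ in every round.

At time $G$, the round is active with $i>L$ with probability at least $1/4-o(1)$. Indeed, the shift $t\mapsto t+L$ sends times with $i\le L$ to times with $i>L$, and $\gamma^L\to1$. Consequently,
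$$v_c^\star-v_0^\star\ge\tau/4-o(1)\ge2\epsilon .$$

### D. Indistinguishability

Let the transcript contain everything except the registers, including the jump times. In addition, let it reveal $x$ at positions $i>L$ of active rounds whose command is a guess.

From $c$ and the transcript, define a counter $j$. It is set to $1$ at a start from $\mu$, to $0$ at the end of a guess round, and to $\bot$ after a wrong turn or a jump. A correct turn increments it unless it equals $\bot$. Let $\theta_c$ be the first time that a turn is answered correctly while $j=p-1$.

Before $\theta_c$, and outside the positions that reveal $x$, the following statements hold conditionally on the transcript. They follow by induction from the three update rules.

- In $\mathcal P_c$, the pair $(x,y)$ is uniform if $j=\bot$. Otherwise $y$ is uniform and $x=jy+x_0$, with $x_0$ determined by the transcript.
- In $\mathcal P_0$, the register $x$ is uniform unless $j=0$.
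- If $j=0$, then in both models $x$ is its last revealed value plus the subsequent pads.

Revealing $x$ may determine $y$, but $y$ is redrawn before it is used again. Since $p$ is prime, $jy+x_0$ is uniform for $1\le j\le p-1$. Each newly revealed $x$ thus has the same conditional law in both models. All other entries of the transcript follow identical rules. This proves (i) of Lemma 2.

For (ii), list the questions of the active rounds that were not entered by a jump. They are independent and uniform. The event $\theta_c\le t$ requires $p-1$ consecutive questions, starting at one of at most $t$ indices, to be answered correctly.

For a fixed index, these questions take fewer than $p/4$ distinct values with probability at most $2^p4^{-(p-1)}$. Otherwise the answers agree with at most a fraction $2^{-p/4}$ of the secrets. The transcript under $\mathcal P_0$ does not depend on $c$, so (ii) holds with $q=5\cdot2^{-p/4}$. Lemma 2 gives
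$$\log\log T\ge\log p-\mathcal O(1)=nR/126-\mathcal O(1).\qquad∎$$

## VII. Conclusion

Replacing one-step by $n$-step positivity preserves polynomial dependence on the accuracy, but the best exponent grows as $e^{nD+\mathcal O(\sqrt n)}$. With restarts, counting windows already achieves the constant $D$. Requiring mixing under every policy does not remove the doubly exponential cost. We have not determined the exact constant under that stronger requirement, or when there are fewer actions than observations.

## Appendix

*Proof of Proposition 1.* Let $y$ be a string of $kn$ observations and $b$ a nonnegative vector. Put
$$b_y(s')=\sum_sb(s)\,P(y,\ s_{kn+1}=s'\mid s_1=s),\qquad\hat\nu_y=\nu_y/\|\nu_y\|_1,$$
$$\mathcal E_k(b,\nu)=\sum_y\big\|b_y-\|b_y\|_1\hat\nu_y\big\|_1 .$$
This is subadditive and homogeneous in $b$. For a probability vector $b$, it is the expectation to be bounded. We use Lemma 3 with $x=\sigma/4$ and write $\lambda=\lambda(\sigma/4)$.

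**Step 1: if $b\le K\nu$, then $\mathcal E_k(b,\nu)\le K(1-\kappa)^{k/2}$.** The measures $R_s$ and $R_{s'}$ each have mass at least $3\sigma\lambda/4$, and both lie below $\sigma\lambda U$. They therefore overlap in mass at least $\kappa$, so $\|P_s-P_{s'}\|_{TV}\le1-\kappa$.

For any law of $s$, the operator $f\mapsto\mathbb E[\mathbb E[f(s)\mid Z]\mid s]$ is self-adjoint and contracts oscillation by $1-\kappa$. Its eigenvalues on mean-zero functions are thus at most $1-\kappa$. This gives the known inequality [16]
$$\operatorname{Var}\big(\mathbb E[f(s)\mid Z]\big)\le(1-\kappa)\operatorname{Var}(f(s)).\tag{2}$$

We now track a conditional variance, an approach to filter stability also taken in [17]. Under the prior $\nu$, let $Y_i=(o_1,\dots,o_{in})$ and
$$F_i=\mathbb E[b(s_1)/\nu(s_1)\mid Y_i,s_{in+1}].$$
By the Markov property, $F_{i+1}=\mathbb E[F_i\mid Y_{i+1},s_{(i+1)n+1}]$. Applying (2) conditionally on $Y_i$ gives
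$$\mathbb E\operatorname{Var}(F_{i+1}\mid Y_{i+1})\le\mathbb E\operatorname{Var}(F_{i+1}\mid Y_i)\le(1-\kappa)\,\mathbb E\operatorname{Var}(F_i\mid Y_i).$$
Bayes' rule gives $\mathcal E_k(b,\nu)=\mathbb E\big|F_k-\mathbb E[F_k\mid Y_k]\big|$. Step 1 follows from Cauchy–Schwarz and $\operatorname{Var}F_0\le K^2$.

**Step 2: arbitrary priors.** Let $e_k$ be the supremum of $\mathcal E_k$ over pairs of priors and policies, so that $e_0\le2$. For strings $y$ of length $n$, we have
$$\mathcal E_k(b,\nu)=\sum_y\mathcal E_{k-1}(b_y,\hat\nu_y),$$
where each term uses the policy's continuation after $y$.

Split $b_y=b'_y+b''_y$, with $b'_y(s')=\sum_sb(s)R_s(y,s')$. The vectors $b''_y$ are nonnegative and have total mass at most $1-\kappa$. Entrywise, $b'_y\le\sigma\lambda O^{-n}/S$ by Lemma 3, and $\hat\nu_y\ge\sigma\beta^n/S$ by Assumptions 1 and 2. Step 1 with $K=\lambda(O\beta)^{-n}$, summed over the $O^n$ strings, yields
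$$e_k\le(1-\kappa)e_{k-1}+\lambda\beta^{-n}(1-\kappa)^{(k-1)/2}.$$
Unrolling gives $e_k\le(2+2\lambda\beta^{-n}/\kappa)(1-\kappa)^{(k-1)/2}$. Since $\lambda/\kappa=2/\sigma$, the proposition follows. ∎
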